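\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}
\title{Optimal Learning with a Budget of Shape Parameters:\\ Anisotropic SVMs in Unknown Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much a kernel method must learn about its kernel in order to profit from anisotropic smoothness when the coordinates are unknown. The targets are anisotropic Besov functions composed with a smooth change of variables. The methods are arbitrary data-dependent choices among $2^b$ linear smoothers, which covers kernel ridge regression with learned shape parameters. We find the best learning rate for every sample size $n$ and every budget $b$, up to logarithmic factors, and attain it by SVMs built from anisotropic Gaussian kernels. With $n^{o(1)}$ shape parameters the worst directional smoothness governs the rate. As $b$ grows, the rate improves at an explicit exchange rate, and it reaches the effective smoothness rate at an explicit power of $n$. When all directions are relevant, with smoothness between one and that of the coordinates, clipping, pointwise bandwidth selection and wavelet thresholding gain only logarithmic factors.
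\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A kernel fixes a representation of the inputs before any label has been seen, whereas a deep network learns one. The usual way to narrow this difference is to give the kernel shape parameters and fit them to the data. These parameters may be feature weights, a linear map \cite{CLLR,HLDPR}, a nonlinear deformation of the input space \cite{SaGu92}, or the weights of a hierarchical or deep kernel \cite{STS16,WHSX16}.

Hang and Steinwart \cite{HaSt21} showed how much a few shape parameters can achieve. Given observations $D=((x_1,y_1),\dots,(x_n,y_n))$, they consider the least squares support vector machine (SVM)
\begin{equation}\label{eq:svm}
f_{D,\lambda,k}=\argmin_{f\in H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_H^2,
\end{equation}
where $H$ is the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel $k$ with one bandwidth per coordinate. Suppose the target has smoothness $\alpha_j$ along the $j$-th axis, with $\alpha_1\le\dots\le\alpha_d$. Up to a logarithmic factor, the clipped SVM then learns at the minimax rate
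\begin{equation}\label{eq:minimax}
r_n^*:=n^{-\frac{2\alpha_0}{2\alpha_0+d}},\qquad \alpha_0:=\Bigl(\frac1d\sum_{j=1}^d\frac1{\alpha_j}\Bigr)^{-1}.
\end{equation}
Thus the effective smoothness $\alpha_0$ replaces the worst smoothness $\alpha_1$. See \cite{BPD14} for a Bayesian counterpart.

This gain relies on the directions of smoothness being the given axes. Deep networks do not rely on it: they are nearly minimax optimal on compositions of H\"older functions \cite{SH20} and of anisotropic Besov functions \cite{SuNi21}. We therefore ask what happens when the target is anisotropic in unknown, curved coordinates. \emph{How many shape parameters does a kernel method need to recover the rate \eqref{eq:minimax}, and what is the best it can do with fewer?}

The established comparisons between kernels and networks \cite{HaSu20,SuNi21,GRS22} do not answer this. Following \cite{DoJo98}, they bound the risk of estimators that are linear in the labels, and an SVM is no longer linear once a single bandwidth is fitted. The closest works are \cite{SuNi21}, on affine compositions of anisotropic Besov functions, and \cite{GRS22}, on Gaussian process regression for generalized additive functions. The latter points out that its bounds do not apply to learned features. In the other direction, \cite{HLDPR} gives upper bounds for kernels with a learned linear map.

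Our main result answers both questions, for all kernel families at once. We allow a method to choose, in any way, among $2^b$ linear smoothers, and we determine the best rate as a function of $n$ and $b$. For example, let the coordinates have smoothness $\beta$, with $1\le\alpha_1\le\alpha_d\le\beta$. Then $b$ bits buy exactly the use of bandwidths whose ratio is at most $b^{(\beta-1)/d}$, and no other use of these bits is better by more than a logarithmic factor. The theorem also covers targets that depend on only a few nonlinear features. There, further regimes appear, and in one of them the optimal method spends part of its budget on the outer function.

Libraries of linear spaces underlie Temlyakov's nonlinear Kolmogorov widths \cite{Te98}, and selecting a warp from a library is the idea behind bandlet estimators \cite{DLM11}. The difficulty here is the regime in which $b$ is polynomially smaller than the dimension of the spaces. We construct a random target that escapes each fixed space except with probability $e^{-cb}$, and we match it by a level-by-level approximation of compositions.

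Section \ref{sec:prelim} defines the targets and the methods. Section \ref{sec:main} states the learning rates. Section \ref{sec:error} collects the bounds on the sample error and the approximation error, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:disc} discusses the scope of the results. The Appendix treats nonlinear post-processing.

\section{Preliminaries}\label{sec:prelim}

Let $X=[0,1]^d$ and $y_i=f^*(x_i)+\xi_i$, where all $x_i\sim\mathrm P_X$ and $\xi_i\sim\mathcal N(0,1)$ are independent. We assume that $\mathrm P_X$ has a density on $X$ lying between two positive constants. The excess risk of $f$ is $\|f-f^*\|^2_{L_2(\mathrm P_X)}$. It is comparable to $\|f-f^*\|^2$, where $\|\cdot\|$ denotes the norm of $L_2(X)$. We write $|\cdot|$ for Euclidean norm, Lebesgue measure or cardinality, and we put $\bs y=(y_i)_{i\le n}$ and $f_{\bs x}=(f(x_i))_{i\le n}$. The constants $c,C>0$ may change from line to line. They depend only on $d$, the density bounds and the parameters $\bs\alpha,\beta,\rho$ introduced next.

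\subsection{Anisotropic Besov functions in unknown coordinates}

Fix $0<\alpha_1\le\dots\le\alpha_d\le\infty$ with $\alpha_1<\infty$. Let $I=\{j:\alpha_j<\infty\}$, and define $\alpha_0$ by \eqref{eq:minimax} with $1/\infty=0$. Periodic means $2\pi$-periodic in each variable. Periodicity is only a convenient way of extending functions beyond $X$.

\begin{definition}[Anisotropic Besov ball]
The class $\mathcal G$ consists of the continuous periodic functions $g:\R^d\to[-1,1]$ that depend only on the variables in $I$ and satisfy
\[
\|\triangle_{he_j}^{r_j}g\|_\infty\le|h|^{\alpha_j},\qquad h\in\R,\ j\in I .
\]
Here $\triangle^{r_j}_{he_j}$ is the difference of order $r_j=\lfloor\alpha_j\rfloor+1$ with step $h$ in the $j$-th variable.
\end{definition}

This is a ball of $B^{\bs\alpha}_{\infty,\infty}$. We write $C^\beta$ for the H\"older space with $\lceil\beta\rceil-1$ bounded derivatives, the highest of which are H\"older continuous of order $\beta-\lceil\beta\rceil+1$.

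\begin{definition}[Target class]
Let $\rho>0$. The set $\Phi$ consists of the bijections $\phi:\R^d\to\R^d$ such that the components of $\phi-\mathrm{id}$ are periodic with $C^\beta$-norm at most $\rho$, and $\phi^{-1}$ is $(1+\rho)$-Lipschitz. We set
\[
\mathcal F:=\{(g\circ\phi)|_X:\ g\in\mathcal G,\ \phi\in\Phi\}.
\]
\end{definition}

The radius $\rho$ may be arbitrarily small. We assume throughout that
\begin{equation}\label{eq:beta}
\beta\ \ge\ \frac{\alpha_0}{\min\{\alpha_1,1\}} .
\end{equation}
In particular, $\beta\ge\max\{1,\alpha_0,\alpha_0/\alpha_1\}$. The condition says that describing $\phi$ to accuracy $\eps^{1/\min\{\alpha_1,1\}}$ takes no more bits than describing $g$ to accuracy $\eps$. It therefore marks the range in which one can hope to keep the rate \eqref{eq:minimax}.

No estimator $\hat f$ beats that rate, by the classical bound
\begin{equation}\label{eq:assouad}
\sup_{f^*\in\mathcal F}\E\|\hat f-f^*\|^2\ge c\,r_n^* .
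\end{equation}
It follows from Assouad's lemma \cite[Section 2.7]{Ts09} with $\phi=\mathrm{id}$ and bumps of height $ca$ on boxes with sides of order $a^{1/\alpha_j}$, where $a^2=r_n^*$.

\subsection{Kernel methods with a budget}

\begin{definition}[Method with budget $b$]
Let $b\ge1$. A method with budget $b$ consists of at most $2^b$ linear maps $S_\theta:\R^n\to L_2(X)$ and a measurable rule $\hat\theta=\hat\theta(D)$. The maps may depend measurably on $x_1,\dots,x_n$. The output is $S_{\hat\theta}\bs y$. We write
\[
\mathcal E_n(b):=\inf\ \sup_{f^*\in\mathcal F}\ \E\,\|S_{\hat\theta}\bs y-f^*\|^2_{L_2(\mathrm P_X)},
\]
where the infimum runs over all such methods.
\end{definition}

For fixed $k$ and $\lambda$, the SVM \eqref{eq:svm} is linear in $\bs y$. So are Gaussian process posterior means and spectral regularization methods. The rule $\hat\theta$ may be cross-validation, marginal likelihood or anything else.

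Real shape parameters are covered as well. Suppose that $(k_\theta,\lambda_\theta)$ is indexed by $\theta\in[0,1]^p$. Suppose also that $\|k_\theta\|_\infty$, $1/\lambda_\theta$ and the Lipschitz constant of $\theta\mapsto(k_\theta,\lambda_\theta)$ are bounded by a power of $n$. Rounding $\theta$ to a polynomially fine grid changes the SVM by at most $n^{-2}|\bs y|$, which is negligible. Hence $p$ parameters amount to a budget $b=O(p\log n)$.

Our upper bounds use the anisotropic Gaussian kernels $k_{\bs\gamma}(u,u')=\exp(-\sum_j(u_j-u_j')^2/\gamma_j^2)$, with RKHSs $H_{\bs\gamma}$. We combine them into kernels of the form
\begin{equation}\label{eq:kernel}
k_\theta(x,x')=\frac1J\sum_{i=1}^Jw_i(u)\,w_i(u')\,k_{\bs\gamma^i}(u,u'),\qquad u=\phi_0(x),\quad u'=\phi_0(x').
\end{equation}
The shape parameter is $\theta=(\phi_0,w_1,\dots,w_J)$, where $\phi_0\in\Phi$ and the $w_i:\R^d\to[-1,1]$ are continuous.

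\section{Main results}\label{sec:main}

\subsection{Convergence rates}

For $b\ge1$ and $a\in(0,1]$, put
\[
L:=b^{1/d},\qquad a_b:=L^{-\alpha_0},\qquad \kappa_j(a):=a^{-1/\alpha_j},\qquad T(a):=\kappa_1(a)L^{-\beta},
\]
\[
A(a):=a\min\{1,T(a)\},\qquad N(a):=\prod_{j=1}^d\max\bigl\{\kappa_j(a),\,L,\,L\,T(a)\bigr\}.
\]
The rate with budget $b$ is
\begin{equation}\label{eq:rate}
r_n(b):=\max\Bigl\{r_n^*,\ \sup_{0<a\le a_b}\min\Bigl\{A(a)^2,\frac{N(a)}n\Bigr\}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:beta}. For all $n\ge3$ and $b\ge1$,
\[
c\,r_n(b)\ \le\ \mathcal E_n(b)\ \le\ C(\log n)^C\,r_n(b).
\]
The lower bound holds even if $\hat\theta$ may depend on $f^*$. The upper bound is attained by training SVMs with kernels \eqref{eq:kernel}, $J\le C\log n$, on one half of the sample and selecting $\theta$ on the other half.
\end{theorem}

The next two theorems evaluate \eqref{eq:rate} in the two situations considered in \cite{HaSt21}. In the first, all directions are relevant.

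\begin{theorem}\label{thm:full}
Let $1\le\alpha_1\le\alpha_d\le\beta$ and $\beta>1$. Then
\begin{equation}\label{eq:explicit}
r_n(b)=\max_{1\le i\le d}\Bigl(n\,b^{\frac{(d-i)(\beta-1)}d}\Bigr)^{-\frac2{2+s_i}},\qquad s_i:=\sum_{j\le i}\frac1{\alpha_j}+\frac{d-i}{\alpha_1}.
\end{equation}
In particular, $r_n(b)=r_n^*$ if and only if
\[
b\ \ge\ n^{\frac d{\beta-1}\left(\frac1{\alpha_1}-\frac1{\alpha_d}\right)\frac{\alpha_0}{2\alpha_0+d}} .
\]
In this case, kernels of the form $k_{\bs\gamma}(\phi_0(x),\phi_0(x'))$ suffice for the upper bound at every budget.
\end{theorem}

In the second situation, the target depends on $s<d$ unknown nonlinear features.

\begin{theorem}\label{thm:sparse}
Let $I=\{1,\dots,s\}$ with $s<d$, let $\alpha_j=\alpha$ for $j\in I$, and let $\beta\ge\frac ds\max\{\alpha,1\}$. Then
\[
r_n(b)=\Bigl(n\,b^{\frac{(d-s)(\beta-1)}d}\Bigr)^{-\frac{2\alpha}{2\alpha+d}}\qquad\text{for }\ b\le n^{\frac d{(2\alpha+s)\beta+d-s}} .
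\]
Moreover, $r_n(b)$ equals $r_n^*=n^{-2\alpha/(2\alpha+s)}$ if and only if $b\ge n^{d/(\mu(2\alpha+s))}$. Here $\mu=\beta$ if $\alpha\le1$, and
\[
\mu=\max\Bigl\{\beta-\frac{(\alpha-1)(d-s)}s,\ \frac\beta\alpha+\frac{(\alpha-1)d}{\alpha s}\Bigr\}\qquad\text{if }\alpha>1 .
\]
\end{theorem}

Finally, we allow each prediction to be an arbitrary function of a few linear statistics of the labels.

\begin{theorem}\label{thm:nonlinear}
Let the assumptions of Theorem \ref{thm:full} hold, and let $1\le q\le n^{\alpha_1/(2\alpha_1+d)}$. Consider at most $2^b$ estimators
\[
\hat f_\theta(x)=\Psi_\theta\bigl(x,M_\theta(x)\bs y\bigr),\qquad M_\theta(x)\in\R^{q\times n},
\]
where $\Psi_\theta$ and $M_\theta$ are measurable and may depend on $x_1,\dots,x_n$. Then every selection rule satisfies
\[
\sup_{f^*\in\mathcal F}\E\|\hat f_{\hat\theta}-f^*\|^2\ge c\,r_{qn}(b).
\]
\end{theorem}

The case $q=1$ covers the clipped SVMs of \cite{HaSt21}. Taking $q$ to be a power of $\log n$ covers pointwise bandwidth selection by comparison of linear estimates \cite{KLP01}. It also covers coefficientwise thresholding in a compactly supported tensor wavelet basis. These devices beat linear estimators polynomially on spatially inhomogeneous Besov classes \cite{DoJo98}. On $\mathcal F$ they gain at most a logarithmic factor. For wavelet estimators without a library, a related lower bound appears in \cite{SH20}.

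\subsection{Rate Analysis}

Formula \eqref{eq:rate} can be read as follows. The part of $g$ with amplitude $a$ oscillates at frequency $\kappa_j(a)$ in direction $j$. With $b$ bits we can specify $\phi$ up to an error $L^{-\beta}$ that varies on the scale $1/L$. This leaves a phase error $T(a)$. It changes that part of the target by $A(a)$ and spreads the change over $N(a)$ frequencies. A linear smoother either ignores the change and pays $A(a)^2$, or estimates it and pays $N(a)/n$. The levels $a>a_b$ are exempt, because they have $O(b)$ coefficients and can be stored in the kernel.

For $b=1$ we obtain $r_n(1)=n^{-2\alpha_1/(2\alpha_1+d)}$. Next, $\log A$ and $\log N$ are Lipschitz functions of $(\log a,\log b)$. Replacing $(a,b)$ by $(aK^{-\alpha_0/d},Kb)$ in \eqref{eq:rate} therefore gives
\begin{equation}\label{eq:stable}
r_n(b)\le K^C\,r_n(Kb),\qquad K\ge1 .
\end{equation}
Hence no method with $b=n^{o(1)}$ improves on the exponent of the worst smoothness. This includes SVMs with a learned bandwidth matrix and hierarchical Gaussian kernels of a fixed architecture, with polynomially bounded parameters. By homogeneity, $r_n(n^t)$ is an exact power of $n$. So the loss below the thresholds of Theorems \ref{thm:full} and \ref{thm:sparse} is polynomial.

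As an example, take $d=2$, $\bs\alpha=(1,3)$ and $\beta=5$. Then $r_n(b)=\max\{n^{-3/5},\,n^{-1/2}b^{-1}\}$. An optimal estimator has about $n^{2/5}$ degrees of freedom, of which only about $n^{1/10}$ have to enter nonlinearly.

As a second example, take $d\ge2$, $s=1$, $\alpha=2$ and $\beta=2d$. The rate $n^{-4/5}$ is reached at $b=n^{2/15}$, although describing the feature to the accuracy $n^{-2/5}$ takes $n^{1/5}$ bits. Here the functions $w_i$ in \eqref{eq:kernel} carry a coarse gradient of $g$, and the SVM corrects the remaining error in the feature linearly.

\section{Error Analysis}\label{sec:error}

\subsection{Bounding the Sample Error Term}

A linear smoother can succeed only near one space of limited dimension. We need this fact with an exponentially small exceptional probability, so that it survives a union bound over $\theta$.

\begin{proposition}\label{prop:smoother}
Fix $x_1,\dots,x_n\in X$, a linear map $S:\R^n\to L_2(X)$ and a finite-dimensional space $V_0\subset C(X)$. Let $\eps,t>0$ and $\tau\ge\max\{1,n\eps^2\}$. There is a space $V\subset L_2(X)$ with $\dim V\le2\dim V_0+5\tau$ and the following property. If $f=f_0+f_1$ with $f_0\in V_0$, $\sup_X|f_1|\le\eps$ and $\dist(f_1,V)>3t$, then
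\[
\Pb\bigl(\|S(f_{\bs x}+\bs\xi)-f\|\le t\bigr)\le e^{-\tau/2}.
\]
\end{proposition}

For the upper bound, let $(k_\theta)_{\theta\in\Theta}$ be finitely many continuous kernels with RKHSs $H_\theta$. Let $f_\theta$ be the SVM trained on the first $m=\lfloor n/2\rfloor$ observations with $\lambda=1/m$. Let $\bar f_\theta$ be its clipping to $[-1,1]$, and choose
\[
\hat\theta\in\argmin_{\theta\in\Theta}\ \frac1{n-m}\sum_{i>m}\bigl(y_i-\bar f_\theta(x_i)\bigr)^2+\|f_\theta-\bar f_\theta\|^2 .
\]
Clipping is used only for the selection. The output is $f_{\hat\theta}$.

\begin{proposition}\label{prop:oracle}
Suppose that $|f^*|\le1$ and $k_\theta(x,x)\le1$. Suppose also that each $k_\theta$ is uniformly within $n^{-2}$ of a symmetric kernel of rank at most $R$. Then, for all $\theta\in\Theta$ and $h\in H_\theta$,
\[
\E\|f_{\hat\theta}-f^*\|^2\le C\Bigl(\|h-f^*\|^2+\frac{\|h\|_{H_\theta}^2+R+1+\log|\Theta|}n\Bigr).
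\]
\end{proposition}

\subsection{Bounding the Approximation Error Term}

The next two propositions are the core of the paper. The first provides a random target that a fixed space is very unlikely to approximate.

\begin{proposition}\label{prop:prior}
There are constants $c_1,C_1>0$ with the following property. Let $b\ge1$ and $0<a\le a_b$. There exist a deterministic space $V_0\subset C(X)$ with $\dim V_0\le C_1a^{-d/\alpha_0}$ and a random function $f=f_0+f_1\in\mathcal F$ such that $f_0\in V_0$, $\|f_1\|_\infty\le A(a)$, and
\[
\Pb\bigl(\dist(f_1,V)\le c_1A(a)\bigr)\le e^{-c_1b}
\]
for every space $V\subset L_2(X)$ with $\dim V\le c_1N(a)$.
\end{proposition}

The second provides the matching library. We say that a trigonometric polynomial has degree $\bs m$ if its degree in the $j$-th variable is at most $m_j$ for each $j$.

\begin{proposition}\label{prop:library}
Let $n\ge3$, $b\ge1$ and $\eps^2=r_n(b)$. There are $J\le C\log n$ vectors $\bs W^1,\dots,\bs W^J\in[1,\infty)^d$ with $\prod_jW^i_j\le n\eps^2$, and a set $\Theta$ of shape parameters with $\log_2|\Theta|\le C_2\,b\log n$, such that the following holds. For every $f\in\mathcal F$ there are $(\phi_0,w_1,\dots,w_J)\in\Theta$ and trigonometric polynomials $p_i$ of degree $8\bs W^i\log n$ with
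\[
\|p_i\|_\infty\le C,\qquad \sup_X\Bigl|f-\sum_{i=1}^J(w_ip_i)\circ\phi_0\Bigr|\le C\eps\log n .
\]
If $b=1$, we may take $|\Theta|=1$.
\end{proposition}

Finally, we pass from trigonometric polynomials to Gaussian RKHSs. The cube $U=[-\rho,1+\rho]^d$ contains $\phi(X)$ for every $\phi\in\Phi$.

\begin{proposition}\label{prop:gauss}
Let $n\ge3$ and $\log n\le1/\gamma_j\le n^2$ for all $j$.
\begin{itemize}
\item[(i)] Let $p$ have degree $(1/\gamma_j)_j$ and $\|p\|_\infty\le1$. Then some $h\in H_{\bs\gamma}$ satisfies $\|h\|^2_{H_{\bs\gamma}}\le C\prod_j\gamma_j^{-1}$ and $\sup_U|h-p|\le C/n$.
\item[(ii)] On $U\times U$, the kernel $k_{\bs\gamma}$ is uniformly within $Cn^{-3}$ of a symmetric kernel of rank at most $C(\log n)^{d/2}\prod_j\gamma_j^{-1}$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:smoother}]
Let $m=\lceil4\tau\rceil\le5\tau$, and let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $S$, padded with zeros. Let $V$ be spanned by $V_0$, by $\{Sv_{\bs x}:v\in V_0\}$, and by the first $m$ left singular vectors of $S$ (all of them, if there are fewer).

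Suppose first that $\sigma_m>t/\sqrt\tau$. By Anderson's inequality, the probability in question is at most
\[
\Pb(\|S\bs\xi\|\le t)\le\Pb(\chi^2_m\le m/4)\le(e^{3/4}/4)^{m/2}\le e^{-\tau}.
\]

Suppose now that $\sigma_m\le t/\sqrt\tau$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Then $\Pi S$ has operator norm at most $t/\sqrt\tau$. The function
\[
w:=\Pi(Sf_{\bs x}-f)=\Pi S(f_1)_{\bs x}-\Pi f_1
\]
satisfies $\|w\|>3t-t\sqrt n\,\eps/\sqrt\tau\ge2t$. The event in question therefore forces $\langle w/\|w\|,\Pi S\bs\xi\rangle<-t$. The left side is a centered Gaussian variable with variance at most $t^2/\tau$. This gives the bound $e^{-\tau/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
We first fix $\theta$ and use a leave-one-out argument, in the spirit of \cite{Zh03}. Take $m+1$ observations with kernel matrix $K$, and put $\mathsf H=K(K+\mathrm{Id})^{-1}$. Jensen's inequality gives $\mathsf H_{ii}\le K_{ii}/(K_{ii}+1)\le1/2$. By Weyl's inequality, all but $R$ eigenvalues of $K$ are at most $(m+1)n^{-2}$. Hence $\tr\mathsf H\le R+1$.

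Let $\tilde f$ minimize $\sum_{i\le m+1}(y_i-f(x_i))^2+\|f\|^2_{H_\theta}$, and let $f^{(i)}$ minimize the same expression without the $i$-th term. Each $f^{(i)}$ is distributed as $f_\theta$, and
\[
y_i-\tilde f(x_i)=(1-\mathsf H_{ii})\bigl(y_i-f^{(i)}(x_i)\bigr).
\]
Put $e_i=\E[(f^{(i)}(x_i)-f^*(x_i))^2\mid\bs x]$. Since $\xi_i$ is independent of $f^{(i)}$ and $\bs x$,
\[
\E[(y_i-\tilde f(x_i))^2\mid\bs x]=(1-\mathsf H_{ii})^2(1+e_i)\ge1-2\mathsf H_{ii}+e_i/4 .
\]
Moreover, $\sum_i(y_i-\tilde f(x_i))^2\le\sum_i(y_i-h(x_i))^2+\|h\|^2_{H_\theta}$. Summing over $i$ and taking expectations yields
\begin{equation}\label{eq:loo}
\tfrac14\,\E\|f_\theta-f^*\|^2_{L_2(\mathrm P_X)}\le\|h-f^*\|^2_{L_2(\mathrm P_X)}+\frac{\|h\|^2_{H_\theta}+2R+2}{m+1}.
\end{equation}

Now condition on the first half of the sample. Put $v_\theta=\bar f_\theta-f^*$, so that $|v_\theta|\le2$, and $\pi_\theta=\|f_\theta-\bar f_\theta\|^2$. Let $Z_\theta$ be the average of $v_\theta(x_i)^2-2\xi_iv_\theta(x_i)$ over $i>m$. Then $\hat\theta$ minimizes $Z_\theta+\pi_\theta$. For a single observation,
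\[
\E\, e^{-(v_\theta^2-2\xi v_\theta)/4}=\E\, e^{-v_\theta^2/8}\le\exp\bigl(-\|v_\theta\|^2_{L_2(\mathrm P_X)}/16\bigr).
\]
By Jensen's inequality, $\E\max_\theta\bigl(\frac14\|v_\theta\|^2_{L_2(\mathrm P_X)}-Z_\theta\bigr)\le4\log|\Theta|/(n-m)$. Hence, for every $\theta$,
\[
\E\Bigl[\tfrac14\|v_{\hat\theta}\|^2_{L_2(\mathrm P_X)}+\pi_{\hat\theta}\Bigr]\le\|v_\theta\|^2_{L_2(\mathrm P_X)}+\pi_\theta+\frac{4\log|\Theta|}{n-m}.
\]
Pointwise, $|f_\theta-f^*|=|v_\theta|+|f_\theta-\bar f_\theta|$. So $\|v_\theta\|^2_{L_2(\mathrm P_X)}+\pi_\theta$ is comparable to $\|f_\theta-f^*\|^2$, and the claim follows from \eqref{eq:loo}.
\end{proof}

The proof of Proposition \ref{prop:prior} uses the following estimate for random plane waves.

\begin{lemma}\label{lem:wave}
Let $R=\prod_jR_j$ be a box. Let $\omega=\omega_0+2\pi l/\delta$, where $\omega_0$ is fixed and $l$ is uniform on $M$ consecutive integers, and suppose that $|\omega|\ge w\ge0$ always. Let $v_2,\dots,v_d$ be uniform on $[0,\varsigma]$, and let all these variables be independent. Then, for $h\in L_2(R)$,
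\[
\E\Bigl|\int_Rh(x)\,e^{\mathrm i\omega(x_1+\sum_{j\ge2}v_jx_j)}dx\Bigr|^2\le\frac{|R_1|+\delta}M\prod_{j\ge2}\min\Bigl\{|R_j|,\frac{2\pi}{w\varsigma}\Bigr\}\,\|h\|^2_{L_2(R)} .
\]
\end{lemma}

\begin{proof}
Fix $\omega$. For $j\ge2$, consider the operator from $L_2(R_j)$ to $L_2$ of the law of $v_j$ that sends $u$ to $\int_{R_j}u(x_j)e^{\mathrm i\omega v_jx_j}dx_j$. Its squared norm is at most $|R_j|$ by the Cauchy--Schwarz inequality, and at most $2\pi/(w\varsigma)$ by Plancherel's theorem. Apply the tensor product of these operators to the function $\int_{R_1}h(x_1,\cdot)e^{\mathrm i\omega x_1}dx_1$.

It remains to average over $l$. Split $R_1$ into $\lceil|R_1|/\delta\rceil$ intervals of length at most $\delta$. The Cauchy--Schwarz inequality and Bessel's inequality on each interval give
\[
\sum_l\Bigl|\int_{R_1}h\,e^{\mathrm i\omega x_1}dx_1\Bigr|^2\le(|R_1|+\delta)\int_{R_1}|h|^2dx_1 .\qedhere
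\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prior}]
We bound the covariance operator of a random target, as in Ismagilov's method for widths \cite{Is68}, and then prove concentration. We drop the argument $a$ from the notation. Note that $\prod_j\kappa_j=a^{-d/\alpha_0}\ge L^d$, and hence $\kappa_1\ge L$.

\emph{Step 1: Two partitions.} Let $[y]$ be the largest integer power of $2$ not exceeding $y$. Put
\[
\ell=[1/L],\qquad\delta=[c_0L^{-\beta}],\qquad\Delta_1=\tfrac14\bigl[\max\{1/\kappa_1,L^{-\beta}\}\bigr],
\]
where $c_0$ is a small constant. For $j\ge2$, put $\Delta_j=\frac14[1/\kappa_j]$ if $j\in I$, and $\Delta_j=1$ otherwise. Partition $X$ into \emph{cubes} $Q$ of side $\ell$ with centers $x_Q$. Partition it also into \emph{bricks} $B$ with sides $\Delta_1,\dots,\Delta_d$ and centers $z_B$.

All cubes and bricks have volume at most $1/b$. This is immediate for cubes, and for bricks if $T<1$. If $T\ge1$, then $\kappa_j=\kappa_1^{\alpha_1/\alpha_j}\ge L^{\beta\alpha_1/\alpha_j}$, so that $|B|\le L^{-\beta\alpha_1d/\alpha_0}\le L^{-d}$ by \eqref{eq:beta}.

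Let $Q^\circ$ and $B^\circ$ be the concentric open boxes with half the side lengths. Let $G$ be the union of the nonempty boxes $R=B^\circ\cap Q^\circ$. Since all lengths are dyadic, $|G|\ge4^{-d}$. Since $\Delta_1\le\ell/4$, the first side of every $R$ has length $\Delta_1/2$.

Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac38,\frac38]$. Put
\[
\chi_Q(x)=\prod_{j=1}^d\chi\Bigl(\frac{x_j-x_{Q,j}}\ell\Bigr),\qquad\chi_B(z)=\prod_{j\in I}\chi\Bigl(\frac{z_j-z_{B,j}}{\Delta_j}\Bigr).
\]

\emph{Step 2: The coordinates.} Let $\phi(x)=x+\eta(x)e_1$, where $\eta$ is the periodic extension of
\[
\sum_Q\chi_Q\eta_Q,\qquad\eta_Q(x)=s_Q+\sum_{j\ge2}v_{Q,j}(x_j-x_{Q,j}),\qquad|s_Q|\le\delta,\quad|v_{Q,j}|\le\delta/\ell .
\]
The derivatives of $\eta$ of order $r\le\lceil\beta\rceil$ are bounded by $C\delta\ell^{-r}$, so $\|\eta\|_{C^\beta}\le Cc_0$. We fix $c_0$ so small that $\phi\in\Phi$ and $\|\eta\|_\infty\le d\delta\le\Delta_1/8$. Then $\chi_B(\phi(x))=1$ and $\eta(x)=\eta_Q(x)$ for $x\in B^\circ\cap Q^\circ$.

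\emph{Step 3: The target.} Let $\eps=c_0'a$, where $c_0'$ is a further small constant. All random variables below are independent, and $g$ is extended periodically. In both cases below, $\|\partial_j^rg\|_\infty\le C\eps\kappa_j^r$ for $j\in I$ and $0\le r\le r_j$. Hence
\[
\|\triangle^{r_j}_{he_j}g\|_\infty\le C\eps\min\{1,\kappa_j|h|\}^{r_j}\le Cc_0'|h|^{\alpha_j},
\]
and $f=g\circ\phi\in\mathcal F$ if $c_0'$ is small. We shall show that, for a constant $c_2>0$ and all $h\in L_2(G)$,
\begin{equation}\label{eq:cov}
\|f_1\|_\infty\le A,\qquad\|f_1\|_{L_2(G)}\ge3c_2A,\qquad\E\Bigl(\int_Ghf_1\Bigr)^2\le\frac{CA^2}N\|h\|^2_{L_2(G)} .
\end{equation}

\emph{The case $T<1$.} Let $\sigma_Q$ and $\tau_B$ be uniform signs. Take $s_Q=\sigma_Q\delta$, $v_{Q,j}=0$ and
\[
g(z)=\eps\sum_B\tau_B\,\chi_B(z)\,\frac{z_1-z_{B,1}}{\Delta_1}.
\]
Put $f_0=g$ and $f_1=g\circ\phi-g$. Let $V_0$ be the span of the summands of $g$. Its dimension is at most $8^da^{-d/\alpha_0}$.

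We have $\|f_1\|_\infty\le C\eps\delta/\Delta_1$, and $f_1=\tau_B\sigma_Q\,\eps\delta/\Delta_1$ on $B^\circ\cap Q^\circ$. Since $\delta/\Delta_1$ is comparable to $T$, the first two claims of \eqref{eq:cov} hold for small $c_0'$. The signs $\tau_B\sigma_Q$ of distinct boxes $R$ are uncorrelated. Also, $|R|\le\prod_j\min\{\Delta_j,\ell\}\le1/N$. Therefore $\E(\int_Ghf_1)^2\le A^2\sum_R(\int_Rh)^2\le A^2N^{-1}\|h\|^2_{L_2(G)}$.

\emph{The case $T\ge1$.} Now $A=a$, and $\Delta_1$ and $\delta$ are both comparable to $L^{-\beta}$. Let $s_Q$ be uniform on $[0,\delta]$, $v_{Q,j}$ uniform on $[0,\delta/\ell]$, and $\vartheta_B$ uniform on $[0,2\pi]$. Let $M=\lceil\kappa_1\delta\rceil$ and $\omega_B=2\pi l_B/\delta$, with $l_B$ uniform on $\{M+1,\dots,2M\}$. Then $2\pi\kappa_1\le\omega_B\le C\kappa_1$. Take
\begin{equation}\label{eq:waves}
g(z)=\eps\sum_B\chi_B(z)\cos(\omega_Bz_1+\vartheta_B),
\end{equation}
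and put $V_0=\{0\}$ and $f_1=f$. On $R=B^\circ\cap Q^\circ$,
\[
f(x)=\eps\cos\bigl(\omega_B(x_1+\eta_Q(x))+\vartheta_B\bigr).
\]
The first side of $R$ is a multiple of $\delta$, so $\int_Rf^2=\eps^2|R|/2$. This gives the first two claims of \eqref{eq:cov}.

Values of $f$ on distinct boxes $R$ are uncorrelated. For different bricks, this follows by averaging over $\vartheta_B$. For the same brick and different cubes, averaging over $\vartheta_B$ leaves a cosine whose phase contains $\omega_Bs_Q$. Its mean over $s_Q$ vanishes because $\omega_B\delta$ is a nonzero multiple of $2\pi$.

On a single box we apply Lemma \ref{lem:wave} with $w=2\pi\kappa_1$ and $\varsigma=\delta/\ell$. Since $L\le LT\le\kappa_1$, it gives
\[
\E\Bigl(\int_Rhf\Bigr)^2\le\frac{C\eps^2}{\kappa_1}\prod_{j\ge2}\min\Bigl\{\frac1{\kappa_j},\frac1{LT}\Bigr\}\|h\|^2_{L_2(R)}=\frac{C\eps^2}N\|h\|^2_{L_2(R)} .
\]
Summing over $R$ completes the proof of \eqref{eq:cov}.

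\emph{Step 4: Concentration.} Let $Z$ be the norm of the projection of $f_1|_G$ onto $V|_G$ in $L_2(G)$. By \eqref{eq:cov}, $\E Z^2\le CA^2\dim V/N$. Hence $\E Z\le c_2A$ if $c_1$ is small.

Group the random variables by the cube or brick $E$ to which they belong. Changing the group of $E$ changes $f_1|_G$ only on $E\cap G$. Let $Z_E$ be the infimum of $Z$ over such changes. Let $u$ be an element of the unit ball of $V|_G$ with $Z=\int_Guf_1$. Then
\[
0\le Z-Z_E\le2A\int_{E\cap G}|u|\le2A\,b^{-1/2}\|u\|_{L_2(E\cap G)} .
\]
Each point of $G$ lies in one cube and one brick, so $\sum_E(Z-Z_E)^2\le8A^2/b$. By \cite[Theorem 6.7]{BLM13}, the bound $\sum_E(Z-Z_E)^2\le v$ implies $\Pb(Z>\E Z+t)\le e^{-t^2/(2v)}$. Thus $\Pb(Z>2c_2A)\le e^{-c_2^2b/16}$. Finally, $\dist(f_1,V)\ge3c_2A-Z$. The proposition follows for sufficiently small $c_1$.
\end{proof}

We need two classical facts on periodic functions; see \cite[Chapters 4, 7 and 9]{DeLo93}.

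First, for $\bs W\in[1,\infty)^d$, let $\mathcal V_{\bs W}$ be the tensor product of the de la Vall\'ee Poussin operators of orders $\lceil W_j\rceil$. It is a convolution, its uniform norm is at most $3^d$, and its values have degree $4\bs W$. Telescoping over the variables gives
\[
\|h-\mathcal V_{\bs W}h\|_\infty\le C\sum_je_j(h,W_j).
\]
Here $e_j(h,W)$ is the largest error of best uniform approximation of degree $W$ along a line parallel to the $j$-th axis. By Jackson's theorem, $e_j(g,W)\le CW^{-\alpha_j}$ for $g\in\mathcal G$ and $j\in I$, and $e_j(h,W)\le CW^{-\beta}\|h\|_{C^\beta}$.

Second, a trigonometric polynomial $p$ of degree $\bs m$ satisfies Bernstein's inequalities
\begin{equation}\label{eq:bernstein}
\|\partial_jp\|_\infty\le m_j\|p\|_\infty,\qquad|p(z+\mathrm iy)|\le e^{\sum_jm_j|y_j|}\|p\|_\infty\quad(z,y\in\R^d).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:library}]
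We have $n^{-1/2}\le\eps\le1$. Since $\beta\ge\alpha_0$ and $\eps^2\ge r_n^*$,
\begin{equation}\label{eq:dims}
\eps^{-d/\beta}\le\eps^{-d/\alpha_0}\le n\eps^2 .
\end{equation}

\emph{Step 1: Approximate coordinates.} A bounded subset of periodic $C^\beta$ has metric entropy at most $Ct^{-d/\beta}$ at uniform accuracy $t\le1$ \cite{KoTi59}. Hence $\Phi$ contains a $CL^{-\beta}$-net with at most $e^{Cb}$ elements. For $b=1$ we use the net $\{\mathrm{id}\}$.

Given $f=g\circ\phi$, choose $\phi_0$ in the net close to $\phi$, and put $\zeta=(\phi-\phi_0)\circ\phi_0^{-1}$. Then $\zeta$ is periodic, and $f(x)=g(u+\zeta(u))$ with $u=\phi_0(x)$. Moreover,
\[
\|\zeta\|_\infty\le CL^{-\beta},\qquad\|\zeta\|_{C^\beta}\le C,\qquad\mathrm{Lip}(\zeta)\le CL^{1-\beta}.
\]
The second bound follows from the chain rule and the Lipschitz bound on $\phi_0^{-1}$. The third is the interpolation inequality $\mathrm{Lip}(\zeta)\le C\|\zeta\|_\infty^{1-1/\beta}\|\zeta\|_{C^\beta}^{1/\beta}$.

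\emph{Step 2: Levels.} A \emph{level} is a number $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge\eps$. There are at most $C\log n$ levels. Put $g_1=\mathcal V_{\bs\kappa(1)}g$, and $g_a=\mathcal V_{\bs\kappa(a)}g-\mathcal V_{\bs\kappa(2a)}g$ for $a<1$. Then $g_a$ has degree $4\bs\kappa(a)$, and
\[
\|g_a\|_\infty\le Ca,\qquad\Bigl\|g-\sum_ag_a\Bigr\|_\infty\le C\eps .
\]
By \eqref{eq:bernstein},
\begin{equation}\label{eq:move}
|g_a(u+\zeta(u))-g_a(u)|\le CA(a).
\end{equation}
Let $\mathcal M=\{a\in(0,1]:A(a)>\eps\}$. For a level $a\notin\mathcal M$, we take $p_a=g_a$ and $\bs W(a)=\bs\kappa(a)$. The error is at most $C\eps$ by \eqref{eq:move}, and $\prod_jW_j(a)\le n\eps^2$ by \eqref{eq:dims}. If $\mathcal M=\emptyset$, we are done, with all $w_i=1$.

\emph{Step 3: The case $\mathcal M\cap(0,a_b]\ne\emptyset$.} For $a\in(0,1]$, define
\[
\Lambda(a)=\bigl(a\kappa_1(a)/\eps\bigr)^{1/\beta}=L\bigl(aT(a)/\eps\bigr)^{1/\beta},\qquad W_j'(a)=\max\{\kappa_j(a),\Lambda(a),LT(a)\}.
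\]
We claim that $\prod_jW_j'(a)\le n\eps^2$ for $a\in\mathcal M$.

Let $a_*=\inf\mathcal M$, so that $A(a_*)=\eps$. By \eqref{eq:rate}, $N(a)\le n\eps^2$ on $\mathcal M\cap(0,a_b]$. By continuity, $N(a_*)\le n\eps^2$. The logarithm of $\prod_jW_j'(a)$ is convex in $\log a$, so it suffices to check the two ends of $[a_*,1]$. At $a=1$ the product equals $\eps^{-d/\beta}$, and \eqref{eq:dims} applies. At $a_*$ we have $\Lambda(a_*)=L\max\{1,T(a_*)\}^{1/\beta}$, so the product is at most $N(a_*)$. This proves the claim.

Now fix a level $a\in\mathcal M$. Put $\bs W=\bs W'(a)$ and $\Lambda=\Lambda(a)\ge1$. Let $\tilde\zeta=\mathcal V_{(\Lambda,\dots,\Lambda)}\zeta$ and $F(u)=g_a(u+\tilde\zeta(u))$. Then
\[
|F(u)-g_a(u+\zeta(u))|\le Ca\kappa_1(a)\Lambda^{-\beta}=C\eps,\qquad\|\partial_j\tilde\zeta\|_\infty\le CL^{1-\beta}.
\]
The function $F$ is periodic and entire. For real $u$ and $|y|\le1/W_j$, \eqref{eq:bernstein} gives
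\[
|\tilde\zeta(u+\mathrm iye_j)-\tilde\zeta(u)|\le C|y|\,e^{4\Lambda|y|}L^{1-\beta}\le C/\kappa_1(a).
\]
Hence, for each $l$, the $l$-th coordinate of $u+\mathrm iye_j+\tilde\zeta(u+\mathrm iye_j)$ has imaginary part at most $C/\kappa_l(a)$ in absolute value. Applying \eqref{eq:bernstein} to $g_a$ yields $|F(u+\mathrm iye_j)|\le Ca$.

Shifting the contour shows that the $m$-th Fourier coefficient of $F$ along any line in direction $j$ is at most $Ce^{-|m|/W_j}$. Since $W_j\le n$, we get $e_j(F,2W_j\log n)\le CW_jn^{-2}\le C/n$. So $p_a=\mathcal V_{2\bs W\log n}F$ has degree $8\bs W\log n$, is bounded by $Ca$, and is within $C\eps$ of $g_a(u+\zeta(u))$. Summing over all levels proves the proposition in this case, again with all $w_i=1$.

If $b=1$, then $a_b=1$, so Step 2 or Step 3 applies and $|\Theta|=1$.

\emph{Step 4: The case $\emptyset\ne\mathcal M\subset(a_b,1]$.} By \eqref{eq:beta}, $T(a_b)\le1$. Thus $A(a)=a^{1-1/\alpha_1}L^{-\beta}$ on $[a_b,1]$. Since $A(a_b)\le\eps$ and $\mathcal M\neq\emptyset$, we must have $\alpha_1>1$.

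For a level $a>a_b$, Taylor's formula and \eqref{eq:bernstein} give
\[
|g_a(u+\zeta(u))-g_a(u)-\nabla g_a(u)\cdot\zeta(u)|\le CaT(a)^2 .
\]
The function $aT(a)^2$ is monotone. At $a_b$ it is at most $A(a_b)$. At $1$ it equals $L^{-2\beta}\le a_bL^{-\beta}\le A(a_b)$. Hence the remainder is at most $C\eps$. For the levels $a\le a_b$ we use \eqref{eq:move}. With $\bar g=\sum_{a>a_b}g_a$, we obtain
\[
\Bigl|g(u+\zeta(u))-\sum_ag_a(u)-\sum_{j=1}^d\partial_j\bar g(u)\,\zeta_j(u)\Bigr|\le C\eps\log n .
\]

The terms $g_a$ are treated as in Step 2, with weight $1$. Since $\alpha_1>1$, we have $\|\partial_j\bar g\|_\infty\le C\sum_aa^{1-1/\alpha_1}\le C_3$. So $\partial_j\bar g/C_3$ lies in the uniform unit ball of the trigonometric polynomials of degree $4\bs\kappa(a_b)$. This space has dimension at most $9^db$. Its unit ball therefore has a $1/n$-net with at most $e^{Cb\log n}$ elements.

Choose $w_j$ from this net close to $\partial_j\bar g/C_3$. Take $p_j=C_3\mathcal V_{\bs W}\zeta_j$ with $\bs W=(\eps^{-1/\beta},\dots,\eps^{-1/\beta})$. Then $\|w_jp_j-\zeta_j\partial_j\bar g\|_\infty\le C\eps$, and $\bs W$ is admissible by \eqref{eq:dims}. This completes the proof.
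\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
(i) Let $\Gamma$ be the centered Gaussian density with variances $\gamma_j^2/4$. Then
\[
\int\Gamma(u-t)\Gamma(u'-t)\,dt=\pi^{-d/2}\prod_j\gamma_j^{-1}\ k_{\bs\gamma}(u,u').
\]
Hence $\|\Gamma*v\|^2_{H_{\bs\gamma}}\le\pi^{-d/2}\prod_j\gamma_j^{-1}\|v\|^2_{L_2(\R^d)}$, as in \cite{HaSt21}.

The Fourier multiplier of $\Gamma$ is at least $e^{-d/8}$ at the frequencies of $p$. So $p=\Gamma*\tilde p$ for a trigonometric polynomial $\tilde p$ of the same degree, whose $L_2$-norm over a period is at most $C$. In particular, $\|\tilde p\|_\infty\le Cn^d$. Let $h=\Gamma*(\tilde p\,\mathbf 1_{U+[-1,1]^d})$. It satisfies the norm bound, and $|h-p|\le Cn^de^{-2(\log n)^2}\le C/n$ on $U$.

(ii) By taking products, it suffices to treat one variable. Periodize $e^{-v^2/\gamma^2}$ with period $P=2\rho+2$. For $|v|\le2\rho+1$, this changes its value by at most $Ce^{-1/\gamma^2}\le Cn^{-3}$. The Fourier coefficients of the periodization are $\sqrt\pi\gamma P^{-1}e^{-\pi^2\gamma^2m^2/P^2}$. Those with $|m|>C\gamma^{-1}\sqrt{\log n}$ sum to at most $n^{-3}$. The remaining terms define the required kernel.
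\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Fix a method with budget $b$, and let $K$ be a large constant. In this part, $A$ and $N$ refer to the budget $Kb$. By \eqref{eq:assouad} and \eqref{eq:stable}, it suffices to bound the worst-case risk from below by $c\min\{A(a)^2,N(a)/n\}$ for each $a\le a_{Kb}$.

If $c_1N\le4C_1a^{-d/\alpha_0}$, this minimum is at most $C\min\{a^2,a^{-d/\alpha_0}/n\}\le Cr_n^*$, and \eqref{eq:assouad} applies.

Otherwise, put
\[
\tau=c_1N/10,\qquad\eps^2=\min\{A^2,\tau/n\},\qquad t=c_1\eps/3 .
\]
Since $N\ge Kb$, we have $\tau\ge1$ for large $K$. Draw $f$ from Proposition \ref{prop:prior} with budget $Kb$, independently of the inputs and the noise. Let $f^*=(\eps/A)f$, which belongs to $\mathcal F$.

Condition on the inputs. For each $S_\theta$, Proposition \ref{prop:smoother} gives a space $V_\theta$ that does not depend on $f$. Its dimension is at most $2C_1a^{-d/\alpha_0}+5\tau\le c_1N$. The two propositions and a union bound give
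\[
\Pb\Bigl(\min_\theta\|S_\theta\bs y-f^*\|\le t\Bigr)\le2^b\bigl(e^{-c_1Kb}+e^{-c_1Kb/20}\bigr)\le\tfrac12
\]
for large $K$. So every selection rule has average risk at least $t^2/2$, even one that knows $f^*$. This proves the lower bound.

\emph{Upper bound.} We may assume that $n$ is large. Let first $b\le n^{d/(2\alpha_0+d)}=nr_n^*$, and put $\eps^2=r_n(b)$. Take $\Theta$ and $\bs W^i$ from Proposition \ref{prop:library}, and define $k_\theta$ by \eqref{eq:kernel} with $1/\gamma^i_j=8W^i_j\log n$. By Proposition \ref{prop:gauss}(ii), Proposition \ref{prop:oracle} applies with $R\le CJ(\log n)^{3d/2}n\eps^2$.

Given $f^*\in\mathcal F$, choose $\theta$ and $p_i$ from Proposition \ref{prop:library}. Let $h_i$ approximate $p_i$ as in Proposition \ref{prop:gauss}(i). Then $h=\sum_i(w_ih_i)\circ\phi_0$ satisfies
\[
\|h-f^*\|\le C\eps\log n,\qquad\|h\|^2_{H_\theta}\le J\sum_i\|h_i\|^2_{H_{\bs\gamma^i}}\le CJ^2(\log n)^dn\eps^2 .
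\]
Also, $\log|\Theta|\le Cn\eps^2\log n$. Proposition \ref{prop:oracle} thus gives the risk bound $C(\log n)^{2d+1}r_n(b)$. The method uses at most $2^{C_2b\log n}$ smoothers, and only one if $b=1$.

For general $b$, apply this with $b_0=\min\{\max\{1,b/(C_2\log n)\},\,nr_n^*\}$, where we may assume $C_2\ge1$. The resulting method has budget $b$. If $b_0=nr_n^*$, then $a_{b_0}^2=r_n^*$, so $r_n(b_0)=r_n^*\le r_n(b)$. Otherwise, $r_n(b_0)\le(C_2\log n)^Cr_n(b)$ by \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
For $a\in(0,1]$, put
\[
\tilde N(a)=\prod_j\max\{\kappa_j(a),\kappa_1(a)L^{1-\beta}\}=\max_{1\le i\le d}a^{-s_i}L^{-(d-i)(\beta-1)} .
\]
Let $\eps$ solve $\tilde N(\eps)=n\eps^2$. Then $\eps^2$ is the right side of \eqref{eq:explicit}, and $\eps^2\ge r_n^*$.

For any $a$, the number $A=A(a)$ satisfies $A\le a$ and, since $\alpha_1\ge1$, also $A\le L^{-\beta}$. Therefore $\kappa_j(a)\le\kappa_j(A)$ and $L\le A^{-1/\beta}\le\kappa_j(A)$. This gives $N(a)\le\tilde N(A)$, and hence $r_n(b)\le\eps^2$.

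For the converse, suppose first that $\kappa_1(\eps)L^{1-\beta}\le\kappa_d(\eps)$. Then $\eps^2=r_n^*\le r_n(b)$. Otherwise, $L^{\beta-1}<\kappa_1(\eps)/\kappa_d(\eps)\le\kappa_d(\eps)^{\beta-1}$. It follows that
\begin{equation}\label{eq:regime}
L<\kappa_d(\eps),\qquad T(\eps)>1,\qquad\eps\le a_b,\qquad A(\eps)=\eps,\qquad N(\eps)=n\eps^2 ,
\end{equation}
and again $r_n(b)\ge\eps^2$. This proves \eqref{eq:explicit}.

We have $\eps^2=r_n^*$ exactly when $\kappa_1(a)L^{1-\beta}\le\kappa_d(a)$ at $a=\sqrt{r_n^*}$. This is the stated threshold.

Finally, we may here apply the construction of Step 3 in the proof of Proposition \ref{prop:library} to every level in $\mathcal M$. Indeed, $\Lambda(a)\le\eps^{-1/\beta}\le\kappa_j(\eps)$. So every $W_j'(a)$ with $a\ge\eps$ is at most the $j$-th factor of $\tilde N(\eps)=n\eps^2$. The sum $\sum_ap_a$ is then a single bounded polynomial of admissible degree, and we can take $J=1$ and $w_1=1$.
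\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Write $\kappa=a^{-1/\alpha}$. The constraint $a\le a_b$ becomes $\kappa\ge L^{d/s}$, and
\[
A=\min\{\kappa^{-\alpha},\kappa^{1-\alpha}L^{-\beta}\},\qquad N=\kappa^s\max\{L,\kappa L^{1-\beta}\}^{d-s}.
\]
The function $N$ increases with $\kappa$. If $L^{(2\alpha+s)\beta+d-s}\le n$, then $A^2$ and $N/n$ cross in the range $\kappa\ge L^\beta$, namely at $\kappa^{2\alpha+d}=nL^{(d-s)(\beta-1)}$. Their common value is the supremum in \eqref{eq:rate}. It is at least $r_n^*$, because $N\ge\kappa^s$. This proves the first claim.

Let $K=n^{1/(2\alpha+s)}$. Then $r_n(b)=r_n^*$ if and only if no $\kappa\ge L^{d/s}$ satisfies both $A>K^{-\alpha}$ and $N>K^s$. If $L^\beta<K$, any $\kappa$ slightly below $K$ satisfies both. So assume that $L^\beta\ge K$.

For $\alpha\le1$ we have $A\le L^{-\alpha\beta}\le K^{-\alpha}$, so there is no such $\kappa$.

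For $\alpha>1$, the inequality $A>K^{-\alpha}$ means $\kappa<\kappa_*:=(K^\alpha L^{-\beta})^{1/(\alpha-1)}$. Since $\kappa_*\le K\le L^\beta$, we have $N=\kappa^sL^{d-s}$ in this range. Hence there is no such $\kappa$ if and only if $\kappa_*^sL^{d-s}\le K^s$ or $\kappa_*\le L^{d/s}$. This is the condition $L^\mu\ge K$. It implies $L^\beta\ge K$, since $\mu\le\beta$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

We have determined what a budget of shape parameters is worth for anisotropic targets in unknown coordinates. Along the given axes, $d$ bandwidths secure the effective smoothness. Under arbitrarily small smooth deformations of those axes, the required budget becomes a power of $n$. That power can be much smaller than the one governing the number of degrees of freedom, so most of the estimation can remain linear. At every budget, SVMs built from anisotropic Gaussian kernels are optimal up to logarithmic factors.

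The results are statistical: the upper bound uses the smoothness parameters and searches the whole library. The lower bounds use Gaussian noise. They extend to the larger classes with $g\in B^{\bs\alpha}_{p,\infty}$, but the upper bounds are proved for $p=\infty$ only. We have not determined the logarithmic factors. Nor do we know whether Theorem \ref{thm:nonlinear} extends to the setting of Theorem \ref{thm:sparse}.

\section*{Appendix.}

This Appendix proves Theorem \ref{thm:nonlinear}. We test each candidate at one random point per cube and then take a union bound over the library. The same pattern is used to derive lower bounds against advice from direct product theorems; see, e.g., \cite{Aa05}.

We need two known inequalities. The first follows from symmetrization and Rudelson's lemma \cite{Ru99}. Let $\Sigma$ be a positive semidefinite kernel with $\Sigma(x,x)\le\eps^2$, whose integral operator on $L_2(\mathrm P_X)$ has norm at most $\nu$. Then its Gram matrix $\Sigma_{\bs x}$ satisfies
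\begin{equation}\label{eq:rudelson}
\E\|\Sigma_{\bs x}\|_{\mathrm{op}}\le2n\nu+C\eps^2\log n .
\end{equation}
The second is Vitale's bound for the Wills functional \cite{Vi96}; see \cite{Mo23} for its formulation in terms of densities. Let $\varphi$ be the density of a standard Gaussian vector $\xi$ in a Euclidean space, and let $\mathcal Z$ be a finite subset of that space. Then
\begin{equation}\label{eq:vitale}
\int\max_{z\in\mathcal Z}\varphi(y-z)\,dy\le\exp\Bigl(\E\max_{z\in\mathcal Z}\langle\xi,z\rangle\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
Let $K$ be a large constant and $a^2=r_{qn}(Kb)$. The quantities $L$, $T$ and $N$ now refer to the budget $Kb$. By \eqref{eq:stable}, it suffices to prove the lower bound $ca^2$. If $a^2=r^*_{qn}$, it follows from \eqref{eq:assouad}. Otherwise, \eqref{eq:regime} gives $a\le a_{Kb}$, $\kappa_j>L$ for all $j$, $T>1$ and $N=qna^2$.

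\emph{Step 1: Independent cubes.} Use the construction \eqref{eq:waves} with $\eps=c_3a$, where $c_3\le c_0'$ is chosen below. Now $\Delta_j\le\ell/4$ for all $j$, so each $Q^\circ$ is tiled by bricks. Keep only these bricks in the sum. This does not change $f$ on $G$.

The term $f_B$ of $f$ that belongs to $B$ is supported in the box $\tilde B$ obtained by widening $B$ by $\Delta_1/8$ at both ends of its first side. On $\tilde B$ we have $\eta=\eta_Q$. Thus $f=\sum_Qf_Q$, where the $f_Q$ are independent, symmetric and supported in $Q$.

We bound the covariance of $f$ on all of $X$. On $\tilde B$ we have $|\phi_1(x)-z_{B,1}|<\Delta_1$. So we may expand the first factor of $\chi_B\circ\phi$ using $\chi(y)=\sum_m\hat\chi_me^{\mathrm i\pi my}$, $|y|\le1$. The coefficients $\hat\chi_m$ decay faster than any power. The $m$-th term is a plane wave as in Lemma \ref{lem:wave}, with frequency $\omega_B+\pi m/\Delta_1$; the other factors of $\chi_B$ are absorbed into $h$.

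For $|m|\le\kappa_1\Delta_1$, apply the lemma with $w=\pi\kappa_1$. This gives the factor $C/N$. For $|m|>\kappa_1\Delta_1\ge T/8$, apply it with $w=0$. This gives the factor $C/\prod_j\kappa_j\le CT^d/N\le C|m|^d/N$. By Minkowski's inequality,
\[
\E\Bigl(\int hf_B\Bigr)^2\le\frac{C\eps^2}N\|h\|^2_{L_2(\tilde B)} .
\]
Distinct $f_B$ are uncorrelated, and almost every point lies in at most two boxes $\tilde B$. Hence \eqref{eq:rudelson} applies to $\Sigma(x,x')=\E f(x)f(x')$ with $\nu=C\eps^2/N$. Since $a^2\le n^{-2\alpha_1/(2\alpha_1+d)}$ by \eqref{eq:explicit}, we obtain
\[
q\,\E\|\Sigma_{\bs x}\|_{\mathrm{op}}\le Cc_3^2(1+qa^2\log n)\le Cc_3^2 .
\]
Choose $c_3$ so that $q\|\Sigma_{\bs x}\|_{\mathrm{op}}\le32^{-2}$ with probability at least $1/2$. From now on we condition on such inputs.

\emph{Step 2: One candidate.} Let $m\ge Kb$ be the number of cubes, and let $f^*=f$. Write $f_Q=\sigma_Q\tilde f_Q$, with independent uniform signs $\sigma_Q$ and $\tilde f_Q$ distributed as $f_Q$. Draw independent test points $t_Q$, uniformly from $Q\cap G$, and condition on them.

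Fix $\theta$. Let $\Pi$ be the orthogonal projection in $\R^n$ onto the span of the rows of all $M_\theta(t_Q)$. Its rank is at most $qm$. The vectors $z_Q=\Pi(\tilde f_Q)_{\bs x}$ are independent, and
\[
\sum_Q\E|z_Q|^2=\tr(\Pi\Sigma_{\bs x})\le32^{-2}m .
\]
Put $\hat\sigma_Q=1$ if $\hat f_\theta(t_Q)\tilde f_Q(t_Q)>0$, and $\hat\sigma_Q=-1$ otherwise. Call $\theta$ \emph{successful} if $\hat\sigma_Q\ne\sigma_Q$ for at most $m/4$ cubes.

Given all $\tilde f_Q$, the vector $\hat\sigma$ is a function of $\Pi\bs y=\sum_Q\sigma_Qz_Q+\Pi\bs\xi$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign vectors. So the conditional probability of success is at most
\[
e^{-m/8}\int\max_\sigma\varphi\Bigl(y-\sum_Q\sigma_Qz_Q\Bigr)dy\ \le\ e^{-m/8}\prod_Qe^{\min\{1,|z_Q|\}}\ \le\ e^{-m/8}\prod_Q(1+2|z_Q|).
\]
The integral is over the range of $\Pi$. For the first inequality, replace the maximum over the signs with $|z_Q|>1$ by a sum, and apply \eqref{eq:vitale} to the remaining signs. By independence and the Cauchy--Schwarz inequality, the last product has expectation at most $e^{m/16}$. Thus $\theta$ is successful with probability at most $e^{-m/16}$.

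\emph{Step 3: All candidates.} For large $K$ we have $2^be^{-m/16}\le1/2$. So, with probability at least $1/2$, no $\theta$ is successful. The expected fraction of cubes with $\hat f_{\hat\theta}(t_Q)f(t_Q)\le0$ is therefore at least $1/8$.

Since $f(t_Q)/\eps$ is the cosine of a uniform phase, $\Pb(|f(t_Q)|\le\eps/20)\le1/16$. Hence the expected fraction of cubes with $|\hat f_{\hat\theta}(t_Q)-f(t_Q)|\ge\eps/20$ is at least $1/16$. The test points are independent of the target and the data, and the sets $Q\cap G$ have equal measure. It follows that
\[
\E\|\hat f_{\hat\theta}-f\|^2\ge\frac{|G|}{16}\Bigl(\frac\eps{20}\Bigr)^2\ge ca^2 .
\]
Removing the conditioning on the inputs costs a factor $2$.
\end{proof}

\end{document}
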